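\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newenvironment{stmt}[1]{\par\medskip\noindent\textbf{#1}\ \itshape}{\hfill$\blacksquare$\par\medskip}
\newcommand{\pf}[1]{\par\medskip\noindent\textbf{Proof of #1}\ }

\title{The Spherical Model and Other Hypergeometric Kernels\\ as Covariances of Random Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A positive definite kernel is always the covariance of a Gaussian field, but it need not be the covariance of a random set. Whether the spherical model, a standard choice for indicator data in geostatistics, has this stronger property is a long-standing question. We prove that it does in the plane. For every small enough area fraction, it is exactly the correlation function of a stationary, isotropic and finitely dependent union of disjoint discs. More generally, in any dimension, every geometric covariogram becomes the correlation function of a random set after an arbitrarily small explicit perturbation, and only limits of geometric covariograms can occur at vanishing volume fractions. We then determine which Gauss hypergeometric kernels that are linear or smoother at the origin arise from random sets. Matheron's triangle inequality turns out to be the only obstruction, with one kernel per dimension left undecided. In three dimensions that kernel is the pure spherical model, for which we obtain a positive answer once a small nugget effect is added.
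\end{abstract}

\section{Introduction}

Emery, Porcu and Bevilacqua (2025) gather the classical compactly supported kernels into one class $\HH$, give conditions for positive definiteness, and describe the associated native spaces. Among their motivations for compact support they list the geometric covariograms of stochastic geometry. In that setting, and whenever the data record a rock type, a pore space or the exceedance of a threshold, the underlying field takes the values $0$ and $1$ only. This paper asks which members of $\HH$ remain valid for such fields.

\subsection{Features of Interest}

\textbf{Binary values.} The correlation function $\rho$ of a stationary random set satisfies
\begin{equation}\label{tri}
1-\rho(x+y)\le \{1-\rho(x)\}+\{1-\rho(y)\}
\end{equation}
(Matheron, 1989). This triangle inequality excludes the kernels that are differentiable at the origin. The classical kernels that survive are linear at the origin, and the best known of them is the spherical model.

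\medskip\noindent
\textbf{Support.} Boolean models, dead leaves models and thresholded Gaussian fields can have compactly supported covariances (Lantu\'ejoul, 2002). These covariances are nonlinear transforms of an input kernel, and differ from the kernels that are fitted in practice.

\medskip\noindent
\textbf{Volume fraction.} For a random set, validity depends on the mean $p$ as well as on $\rho$. The first question is whether a kernel is valid for some $p\in(0,1)$.

\subsection{Challenges and Contribution}

The problem of recognizing covariances of binary fields goes back to McMillan (1955). The known characterizations consist of infinitely many inequalities of a combinatorial nature (Quintanilla, 2008; Galerne and Lachi\`eze-Rey, 2015; Emery et al., 2026). They can refute a model, but they are hard to use for validating one. Emery (2010) examines the spherical, circular and triangular models. The review by Dubrule (2017) finds that the exponential model is the only common one known to be valid in every dimension, and reports no definitive result for the spherical model. We know of no later one.

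We prove that the spherical model is the correlation function of a planar random set. The same method applies to the pentaspherical model in $\R^3$, to every positive definite Askey kernel, and to a large part of the class $\HH$.

The idea is simple. A sparse packing of disjoint grains has a covariance equal to the geometric covariogram of the grains, minus a deficit of order $p^2$ caused by the ban on overlaps. We cancel this deficit exactly. Away from the origin, it is cancelled by an attraction between small balls. Near the origin, it is cancelled by a change in the size distribution of the balls.

Several ingredients are borrowed. Point processes with a prescribed pair correlation at low density are due to Ambartzumian and Sukiasian (1991) and Kuna, Lebowitz and Speer (2007). The expression of the covariance of a packing through its pair correlation is classical (Torquato and Stell, 1985). Mixtures of Euclid's hats and their inversion are studied by Gneiting (1999). What is new is the exact cancellation, and the results drawn from it.

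\subsection{How to Read this Paper}

Table \ref{tab} summarizes the outcome for named kernels. Section \ref{back} contains the background, Section \ref{main} the main results, and Section \ref{special} some special cases. Section \ref{concl} says what remains open. The construction is given in Appendix \ref{appA}, and the remaining proofs in Appendix \ref{appB}.

\section{Background}\label{back}

\subsection{Notation}

\begin{itemize}
\item $|\cdot|$ is Lebesgue measure and $\|\cdot\|$ is the Euclidean norm in $\R^d$.
\item $B_r$ is the closed ball of radius $r$ centered at the origin, and $v_d=|B_{1/2}|$.
\item $*$ is convolution in $\R^d$, and $\check f(x)=f(-x)$.
\item A radial function of $x$ is identified with the corresponding function of $h=\|x\|$.
\item $f\asymp g$ means that $f/g$ lies between two positive constants.
\end{itemize}

\subsection{Random Sets and Geometric Covariograms}

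A random set is a jointly measurable random field $\one_A$ with values in $\{0,1\}$. A function $\rho$ on $\R^d$ with $\rho(0)=1$ is \emph{admissible at} $p\in(0,1)$ if some stationary random set satisfies
\begin{equation}\label{adm}
\Prob(0\in A,\ x\in A)=p^2+p(1-p)\rho(x),\qquad x\in\R^d .
\end{equation}
Taking complements exchanges $p$ and $1-p$. We call $\rho$ \emph{dilute} if it is admissible at every sufficiently small $p$. A random set is \emph{finitely dependent} if its restrictions to any two regions farther apart than a fixed distance are independent. Such a set is ergodic.

For a Borel set $G$, put $g_G(x)=|G\cap(G+x)|$. A \emph{geometric covariogram} is a function $\Ex\, g_G/\Ex|G|$, where the \emph{grain} $G$ is a random subset of a fixed ball and $\Ex|G|>0$. Grains are identified up to null sets and carry the $L_1$ metric.

\subsection{Euclid's Hats and the Class $\HH$}

For real $n\ge1$, Euclid's hat of order $n$ is the function $\EE_n$ with $\EE_n(0)=1$, $\EE_n=0$ on $[1,\infty)$, and $-\EE_n'(h)$ proportional to $(1-h^2)^{(n-1)/2}$ on $(0,1)$. The spherical model is $\EE_3$ and the pentaspherical model is $\EE_5$. A ball of diameter $s$ in $\R^d$ has $g_G(h)=v_ds^d\,\EE_d(h/s)$.

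One has $\EE_n(h)=\Prob(T>h^2)$ with $T\sim\mathrm{Beta}(\frac12,\frac{n+1}2)$. The product rule for beta variables therefore gives, for $n>d$,
\begin{equation}\label{hatmix}
\EE_n(h)=\Ex\,\EE_d(h/S),\qquad S^2\sim\mathrm{Beta}\left(\tfrac d2+1,\tfrac{n-d}2\right).
\end{equation}

We write $\HH_{\alpha,\beta,\gamma}$ for the member of the class $\HH$ with range $1$ and no hole effect. This is the Gauss hypergeometric kernel of Emery and Alegr\'ia (2022):
\begin{equation}\label{GH}
\HH_{\alpha,\beta,\gamma}(h)=\frac{\Gamma(\beta-\frac d2)\Gamma(\gamma-\frac d2)}{\Gamma(\omega)\Gamma(\alpha-\frac d2)}\,(1-h^2)^{\omega-1}\,{}_2F_1(\beta-\alpha,\gamma-\alpha;\omega;1-h^2)
\end{equation}
for $h<1$, and $0$ otherwise, where $\omega=\beta+\gamma-\alpha-\frac d2$. Throughout, we assume the validity conditions
\begin{equation}\label{valid}
\alpha>\tfrac d2,\qquad 2(\beta-\alpha)(\gamma-\alpha)\ge\alpha,\qquad 2(\beta+\gamma)\ge6\alpha+1 .
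\end{equation}
The spectral density is proportional to ${}_1F_2(\alpha;\beta,\gamma;-u^2/4)$ and is $O(u^{-2\alpha})$ at infinity (Emery, Porcu and Bevilacqua, 2025, Theorem 2 and the expansion in the proof of Theorem 3). Euler's integral for ${}_1F_2$ yields
\begin{equation}\label{betamix}
\begin{aligned}
\HH_{\alpha,\beta,\gamma}(h)&=\Ex\,\HH_{\alpha',\beta,\gamma}(h/\sqrt V), & V&\sim\mathrm{Beta}(\alpha-\tfrac d2,\alpha'-\alpha), & \alpha&<\alpha',\\
\HH_{\alpha,\beta,\gamma}(h)&=\Ex\,\HH_{\alpha,\beta',\gamma}(h/\sqrt V), & V&\sim\mathrm{Beta}(\beta'-\tfrac d2,\beta-\beta'), & \beta&>\beta',
\end{aligned}
\end{equation}
and the kernel is symmetric in $\beta$ and $\gamma$. The range plays no role in admissibility, since a random set can be rescaled.

\section{The Class $\HH$ and Random Sets}\label{main}

\subsection{Establishing Admissibility}

\begin{stmt}{Theorem 1 (Spherical model)}
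There is $p_0>0$ such that, for every $p\in(0,p_0]$, some stationary, isotropic and finitely dependent random set $A\subset\R^2$ satisfies
\[
\Prob(x\in A,\ y\in A)=
\begin{cases}
p^2+p(1-p)\left(1-\frac32h+\frac12h^3\right) & \text{if } h=\|x-y\|\le1,\\
p^2 & \text{otherwise.}
\end{cases}
\]
The set $A$ is a locally finite union of disjoint closed discs.
\end{stmt}

This is an instance of a general result, which requires neither isotropy nor convex grains.

\begin{stmt}{Theorem 2 (Geometric covariograms)}
Let $d\ge1$.
\begin{enumerate}
\item[(i)] Let $g$ be a geometric covariogram in $\R^d$, and let $n>d$, $a>0$ and $0<\varepsilon\le1$. Then $(1-\varepsilon)g+\varepsilon\,\EE_n(\|\cdot\|/a)$ is dilute, and the random sets can be taken finitely dependent.
\item[(ii)] If $\rho$ vanishes at infinity and is admissible along a sequence $p_j\to0$, then $\rho$ is a uniform limit of geometric covariograms.
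\end{enumerate}
Hence the dilute functions that vanish at infinity and the geometric covariograms have the same uniform closure.
\end{stmt}

\subsection{Classification}

\begin{stmt}{Theorem 3 (Gauss hypergeometric kernels)}
Suppose that $\HH_{\alpha,\beta,\gamma}\ne\EE_d$, and consider the conditions
\begin{equation}\label{region}
\alpha\le\tfrac{d+1}2,\qquad \min(\beta,\gamma)\ge\tfrac d2+1,\qquad \beta+\gamma\ge\tfrac{3d}2+2 .
\end{equation}
\begin{enumerate}
\item[(i)] Under \eqref{region}, the kernel is dilute in $\R^d$. The random sets can be taken to be isotropic, finitely dependent, locally finite unions of disjoint balls.
\item[(ii)] If $\alpha\ge\frac{d+1}2$, the following are equivalent: the kernel is admissible at some $p$; it satisfies \eqref{tri}; conditions \eqref{region} hold.
\end{enumerate}
\end{stmt}

The restriction to small $p$ disappears when $\beta$ and $\gamma$ are large. The random sets used for this purpose are not claimed to be ergodic.

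\begin{stmt}{Theorem 4 (All volume fractions)}
There is $\beta_0(d)$ such that, if $\alpha\le\frac{d+1}2$ and $\beta,\gamma\ge\beta_0(d)$, then $\HH_{\alpha,\beta,\gamma}$ is admissible at every $p\in(0,1)$. It is even the correlation function of a stationary field with any prescribed marginal law of finite positive variance.
\end{stmt}

The members of $\HH$ with a hole effect are never dilute, because they take negative values and \eqref{adm} forces $\rho\ge-p/(1-p)$.

\begin{table}[ht]
\centering\small
\caption{Named kernels as correlation functions of random sets in $\R^d$.}\label{tab}
\begin{tabular}{llll}
\toprule
Model & Restrictions & Status & Reference\\
\midrule
Spherical & $d=2$ & dilute & Theorem 1\\
Spherical with nugget & $d=3$ & valid for small $p$ & Proposition 3\\
Spherical & $d=3$ & not decided here & Section \ref{concl}\\
Pentaspherical & $d\le4$ & dilute & Theorem 2\\
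Askey $(1-h)_+^\ell$ & $\ell\ge\frac{d+1}2$ & dilute & Proposition 1\\
Askey $(1-h)_+^\ell$ & $\ell$ large & admissible at every $p$ & Theorem 4\\
Generalized Wendland & $\xi<0$, $\ell\ge\frac{d+1}2-2\xi$ & dilute & Proposition 1\\
Generalized Wendland & $\xi>0$ & never admissible & Matheron (1989)\\
Cubic, penta & & never admissible & Matheron (1989)\\
\bottomrule
\end{tabular}
\end{table}

\section{Special Cases}\label{special}

The Generalized Wendland kernel with smoothness $\xi$ and exponent $\ell$ has $\alpha=\frac{d+1}2+\xi$, $\beta=\alpha+\frac\ell2$ and $\gamma=\beta+\frac12$. The case $\xi=0$ is the Askey kernel.

\begin{stmt}{Proposition 1 (Askey and Generalized Wendland kernels)}
If $-\frac12<\xi\le0$ and $\ell\ge\frac{d+1}2-2\xi$, the Generalized Wendland kernel is dilute in $\R^d$. In particular, $(1-h)_+^\ell$ is the correlation function of a random set if and only if it is positive definite.
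\end{stmt}

\begin{stmt}{Proposition 2 (A criterion of P\'olya type)}
For $n>d$ there is $p_0(n,d)>0$ such that every scale mixture of $\EE_n$ is admissible in $\R^d$ at every $p\le p_0(n,d)$. In the plane, this covers all nested isotropic spherical models. It also covers every continuous $\rho$ with $\rho(0)=1$ that vanishes at infinity, is $C^2$ on $(0,\infty)$, and has $\rho''(h)/h$ nonincreasing.
\end{stmt}

A field with a nugget effect is not jointly measurable, so the next statement concerns finite-dimensional distributions.

\begin{stmt}{Proposition 3 (Euclid's hat with a nugget effect)}
Let $0<p<2^{-d}/e$ and $(2^d-1)p/(1-p)\le\tau\le1$. There is a stationary field on $\R^d$ with values in $\{0,1\}$, mean $p$ and correlation function $\tau\one_{\{h=0\}}+(1-\tau)\EE_d(h)$.
\end{stmt}

For example, a category that occupies $1\%$ of three-dimensional space is compatible with a spherical model whose relative nugget is at least $7.1\%$.

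\section{Concluding Remarks}\label{concl}

A spherical model fitted to a sufficiently rare category in the plane describes an actual ergodic random set. In three dimensions the same is true of the pentaspherical model and of the quadratic model $(1-h)_+^2$.

Two questions remain. First, the value of $p_0$ that the proof of Theorem 1 provides is far too small for applications, and we do not know whether the planar spherical model is admissible at every $p$. Second, Theorem 3 does not treat $\EE_d$ in its own dimension. For $d\ge2$ our construction does not apply to this kernel, because it is the covariogram of balls of a single size and leaves no small balls to adjust. In particular, the pure spherical model in $\R^3$ is not decided here, although Theorem 2 and Proposition 3 validate arbitrarily small perturbations of it.

\appendix

\section{A Hard-Core Construction of Random Sets}\label{appA}

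The first lemma is a marked version of the theorem of Ambartzumian and Sukiasian (1991) and Kuna, Lebowitz and Speer (2007). We include a proof, which bounds ratios of partition functions in the spirit of Dobrushin (1996).

\begin{stmt}{Lemma 1}
Let $\mu$ be a finite measure on a standard Borel space $\mathbb M$, and let $\lambda=\mathrm dx\otimes\mu$ on $\R^d\times\mathbb M$. Let $\phi(\zeta,\zeta')\in[0,K]$, with $K\ge1$, be measurable, symmetric and translation invariant. Suppose that $\phi=0$ when the two locations are closer than $r_0>0$, and that $\phi=1$ when they are farther apart than $R$. If $\mu(\mathbb M)\le\varepsilon_0(d,K,r_0,R)$, there is a stationary marked point process, unique in law, whose factorial moment densities with respect to $\lambda$ are
\[
\varrho_n(\zeta_1,\dots,\zeta_n)=\prod_{i<j}\phi(\zeta_i,\zeta_j),\qquad n\ge1 .
\]
Its restrictions to regions at distance greater than $R$ are independent.
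\end{stmt}

\pf{Lemma 1}
For a finite configuration $X$ whose locations are $r_0$-separated, put $\phi_X=\prod_{\zeta\in X}\phi(\zeta,\cdot)$. Only boundedly many factors differ from $1$ at a given point, so $\phi_X\le M$ with $M=M(d,K,r_0,R)$. Take $\varepsilon_0=\log2/(3M|B_R|)$.

Fix a bounded Borel set $U\subset\R^d$. Let $\mathcal Z$ be the family of measurable functions $z$ such that $0\le z\le\one_U\phi_X$ for some $X$ as above. If $z\in\mathcal Z$ and $z(\zeta)>0$, then $X\cup\{\zeta\}$ is $r_0$-separated, so $z_\zeta:=z\,\phi(\zeta,\cdot)$ belongs to $\mathcal Z$. For $0\le t\le1$ define
\[
Z_t(z)=\sum_{n\ge0}\frac{(-t)^n}{n!}\int\varrho_n(\zeta_1,\dots,\zeta_n)\prod_{i=1}^nz(\zeta_i)\,\lambda(\mathrm d\zeta_i),\qquad \varrho_0=1.
\]
Because of the hard core, this is a polynomial in $t$ whose degree and coefficients are bounded uniformly over $\mathcal Z$.

Call $t$ \emph{good} if $Z_t(z)>0$ for all $z\in\mathcal Z$, and $Z_t(z_\zeta)\le3Z_t(z)$ whenever $z\in\mathcal Z$ and $z(\zeta)>0$. Let $t$ be good, let $0\le z'\le z\in\mathcal Z$, and put $z^u=z'+u(z-z')$. For $0<u<1$,
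\[
\frac{\mathrm d}{\mathrm du}\log Z_t(z^u)=-t\int(z-z')(\zeta)\,\frac{Z_t((z^u)_\zeta)}{Z_t(z^u)}\,\lambda(\mathrm d\zeta).
\]
Therefore
\begin{equation}\label{ratio}
0\le\log Z_t(z')-\log Z_t(z)\le3\int(z-z')\dd\lambda .
\end{equation}
The choice $z'=0$ gives $Z_t(z)\ge\exp(-3M|U|\varepsilon_0)$. Next take $z'=\min(z,z_\zeta)$, which differs from $z$ only within distance $R$ of $\zeta$. Applying \eqref{ratio} to $z'\le z_\zeta$ and to $z'\le z$ gives
\[
Z_t(z_\zeta)\le Z_t(z')\le e^{3M|B_R|\varepsilon_0}Z_t(z)=2Z_t(z).
\]
The functions $t\mapsto Z_t(z)$ are uniformly Lipschitz. The last two bounds thus show that all points of $[0,1]$ within a fixed distance of a good point are good. Since $0$ is good, so is $1$.

It follows that, for every configuration $X$ of $n$ points in $U\times\mathbb M$,
\[
j_n(X):=\sum_{k\ge0}\frac{(-1)^k}{k!}\int_{(U\times\mathbb M)^k}\varrho_{n+k}(X,\cdot)\dd\lambda^k=\varrho_n(X)\,Z_1(\one_U\phi_X)\ge0 .
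\]
All the sums are finite. By binomial inversion, the $j_n$ are the Janossy densities of a point process on $U\times\mathbb M$ with factorial moment densities $\varrho_n$. The number of points is bounded, so these densities determine the law. The laws for different $U$ are therefore consistent, and they define a unique process on the whole space. Uniqueness gives stationarity. It also gives independence, since $\varrho_n$ factorizes over regions at distance greater than $R$. \hfill$\square$

\medskip
The next lemma is a form of the inversion formula for mixtures of Euclid's hats (Gneiting, 1999). Let $\DD=-(2h)^{-1}\mathrm d/\mathrm dh$. By induction,
\begin{equation}\label{DN}
\DD^N\varphi=\sum_{j=1}^Nc_{N,j}\,h^{j-2N}\varphi^{(j)},\qquad c_{N,1}<0,\quad c_{N,N}=(-\tfrac12)^N .
\end{equation}

\begin{stmt}{Lemma 2}
Let $\Theta\in C^{d+2}(0,\infty)$ vanish for large $h$. With a suitable constant $c_d>0$, put
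\[
\WW\Theta(s)=c_d\,s^{d+1}\int_s^\infty(h^2-s^2)^{\frac{d-1}2}\,\DD^{d+1}(-\Theta')(h)\,h\dd h .
\]
Then $\Theta(h)=\int_0^\infty\EE_d(h/s)\,\WW\Theta(s)\dd s$ for all $h>0$.
\end{stmt}

\pf{Lemma 2}
In the variable $u=h^2$ one has $\DD=-\mathrm d/\mathrm du$. Let $q(u)=-\Theta'(\sqrt u)$, and let
\[
I\varphi(u)=\frac1{\Gamma(\frac{d+1}2)}\int_u^\infty(t-u)^{\frac{d-1}2}\varphi(t)\dd t .
\]
Then $\WW\Theta(s)$ is a positive multiple of $s^{d+1}(I\DD^{d+1}q)(s^2)$. Also, $-\partial_h\EE_d(h/s)$ is a positive multiple of $s^{-d}(s^2-h^2)^{(d-1)/2}\one_{\{h<s\}}$. So minus the derivative of the right-hand side of the claimed identity is a positive multiple of $I^2\DD^{d+1}q(h^2)$. This equals $q(h^2)$, because $I^2$ is the $(d+1)$-fold integral from infinity. Both sides of the identity vanish for large $h$, and the claim follows. \hfill$\square$

\medskip
From now on, $\kappa$ is the measure on centered balls under which the diameter has distribution $s\dd s$ on $(0,\frac12]$. We fix a smooth radial function $\eta$ with values in $[0,1]$, equal to $1$ on $B_2$ and to $0$ outside $B_3$, and we put $\eta_s=\eta(\cdot/s)$. The following lemma is the core of the paper.

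\begin{stmt}{Lemma 3}
Let $\nu$ be a finite measure on the grains contained in a ball $B_L$, with $\int|G|\,\nu(\mathrm dG)=1$ and $\nu\ge c_0\kappa$ for some $c_0>0$. Put $\rho=\int g_G\,\nu(\mathrm dG)$. For all small $p$ there is a stationary, finitely dependent random set that satisfies \eqref{adm}. It is a locally finite disjoint union of translates of grains from $\nu$, and it is isotropic if $\nu$ is rotation invariant.
\end{stmt}

\pf{Lemma 3}
Assume $L\ge1$ and let $\delta=\frac1{10}$.

\emph{Step 1: a fixed bump.} Let $\kappa_0$ be the restriction of $\kappa$ to diameters at most $\delta$, multiplied by a constant so that $f=\int\one_G\,\kappa_0(\mathrm dG)$ has integral one. Put
\[
F=f*f,\qquad \Theta=F*\eta_\delta .
\]
Then $F$ is a radial probability density supported in $B_\delta$. The function $\Theta$ is smooth and radial, equals $1$ on $B_\delta$, and vanishes outside $B_{4\delta}$. Hence $\DD^{d+1}\Theta'$ is bounded, $\WW\Theta(s)=O(s^{d+1})$, and $\WW\Theta(s)=0$ for $s>\frac12$. Define the bounded function $\theta=\WW\Theta(s)/(v_ds^{d+1})$ on balls of diameter $s$. Lemma 2 gives
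\[
\Theta=\int g_G\,\theta(G)\,\kappa(\mathrm dG),
\]
also at the origin by dominated convergence.

\emph{Step 2: the grains.} Put $\mu=p(1-p)\nu+p^2\theta\kappa$. For small $p$ this is a positive measure, with $\mu\ge\frac12c_0p\,\kappa$ and total mass $O(p)$. Moreover,
\begin{equation}\label{self}
\int g_G\,\mu(\mathrm dG)=p(1-p)\rho+p^2\Theta .
\end{equation}
At the origin this reads $\int|G|\,\mu(\mathrm dG)=p$. So $m=p^{-1}\int\one_G\,\mu(\mathrm dG)$ is a probability density supported in $B_L$, and $P=m*\check m$ is an even probability density supported in $B_{2L}$. Let $w=p\,\mathrm d\kappa_0/\mathrm d\mu$. This function is bounded uniformly in $p$, vanishes except on balls of diameter at most $\delta$, and satisfies $\int w(G)\one_G\,\mu(\mathrm dG)=pf$.

\emph{Step 3: the positions.} Let $\chi=\one_{B_{2L+1}}$. For marked points $(y,G)$ and $(y',G')$, write $z=y'-y$ and define
\begin{equation}\label{phi}
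\phi=1-(F*\chi)(z)+w(G)\,w(G')\,\{1-\eta_\delta(z)\}\,(P*\chi)(z).
\end{equation}
Both convolutions take values in $[0,1]$. In addition, $F*\chi=1$ on $B_{2L}$ and $P*\chi=1$ on $B_1$. Thus $\phi$ is symmetric, nonnegative and bounded uniformly in $p$. It vanishes for $\|z\|\le2\delta$ and equals $1$ for $\|z\|>4L+1$. For small $p$, Lemma 1 provides a marked point process $\{(y_i,G_i)\}$ with mark measure $\mu$ and pair correlation $\phi$. Let $A=\bigcup_i(y_i+G_i)$.

If $\phi>0$, then either $\|z\|>2L$, or both grains are balls of diameter at most $\delta$ and $\|z\|>2\delta$. In both cases the translated grains are disjoint. Almost surely no pair of points has $\phi=0$, so $\one_A=\sum_i\one_{y_i+G_i}$.

\emph{Step 4: the covariance.} We split $\Prob(0\in A,\,x\in A)$ according to whether the two points lie in the same grain. The contribution of a common grain is \eqref{self}. The contribution of two distinct grains is
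\[
\iint\one_G(-y)\,\one_{G'}(x-y')\,\phi\dd\lambda\dd\lambda
=p^2\Big[1-P*F*\chi+F*\{(1-\eta_\delta)(P*\chi)\}\Big](x).
\]
The term $F*P*\chi$ cancels. Since $P*\chi=1$ on the support of $\eta_\delta$, the bracket reduces to $1-F*\eta_\delta=1-\Theta$. Adding the two contributions gives
\[
\Prob(0\in A,\ x\in A)=p(1-p)\rho(x)+p^2\Theta(x)+p^2\{1-\Theta(x)\}=p^2+p(1-p)\rho(x).
\]

Finite dependence follows from Lemma 1, because the grains are bounded. If $\nu$ is rotation invariant, so are $\mu$ and $\phi$, and uniqueness in Lemma 1 gives isotropy. \hfill$\square$

\medskip
Most kernels of the class $\HH$ are mixtures that call for infinitely many small balls per unit volume, whereas Lemma 3 needs a finite measure. We remove this difficulty by grouping the small balls into clusters.

\begin{stmt}{Lemma 4}
Let $\rho(h)=\Ex\,\EE_d(h/S)$ with $0<S\le1$. Suppose that $S$ has a density $\pi(s)\asymp s^r$ on $(0,\frac12]$, for some $r\in(-1,1]$. Then $\rho$ satisfies the hypotheses of Lemma 3, with a rotation invariant measure $\nu$ whose grains are finite unions of disjoint balls.
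\end{stmt}

\pf{Lemma 4}
Choose $c_0>0$ so small that $\pi_1(s)=\pi(s)-c_0v_ds^{d+1}\asymp s^r$ on $(0,\frac12]$. The subtracted term accounts for the measure $c_0\kappa$. The event $\{S>\frac12\}$ accounts for a finite measure on balls. It remains to represent $\int_0^{1/2}\EE_d(h/s)\pi_1(s)\dd s$ by a finite measure.

For small $y>0$, Lemma 1 without marks gives a stationary isotropic point process with intensity $y/v_d$ and pair correlation $1-\eta$. Fix a smooth radial function $W\not\equiv0$ with values in $[0,1]$ and support in $B_{1/8}$. For $s\le\frac14$, dilate the process by $s$, keep each point $x$ independently with probability $W(x)$, and center a ball of diameter $s$ at each retained point. These balls are disjoint. Their union $G_s$ satisfies
\[
\Ex\,g_{G_s}=y\Big(\int W\Big)\{\EE_d(\cdot/s)+y\,\Xi_s\},\qquad
\Xi_s=\frac{F_s*\{(W*W)(1-\eta_s)\}}{\int W},
\]
where $F_s$ is the density of the difference of two independent uniform points of $B_{s/2}$.

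The smooth radial function $\Xi_s$ does not depend on $y$, and it vanishes for $h\le s$ and for $h\ge\frac12$. Its $j$th derivative is $O(s^{-j})$ everywhere. For $h>4s$ the factor $1-\eta_s$ has no effect, and each derivative is bounded uniformly in $s$. By \eqref{DN}, $\DD^{d+1}\Xi_s'$ is $O(s^{-2d-3})$ on $[s,4s]$ and $O(h^{-2d-1})$ for $h>4s$. Hence $\WW\Xi_s$ vanishes for $t>\frac12$, and
\[
|\WW\Xi_s(t)|\le C\,t^{d+1}s^{-d-2}\one_{\{t\le4s\}}+Ct .
\]
As $-1<r\le1$, the operator $Tv(t)=\int_0^{1/4}\WW\X i_s(t)\,v(s)\dd s$ is bounded for the norm $\sup_{0<t\le1/2}t^{-r}|v(t)|$. For small $y$, a Neumann series solves $v+yTv=\pi_1$ with $\frac12\pi_1\le v\le2\pi_1$. Lemma 2 and Fubini's theorem then give
\[
\int_0^{1/2}\EE_d(h/s)\pi_1(s)\dd s=\int_0^{1/4}\frac{\Ex\,g_{G_s}(h)}{y\int W}\,v(s)\dd s+\int_{1/4}^{1/2}\EE_d(h/s)\,v(s)\dd s .
\]
Since $v$ is positive and integrable, both terms on the right come from finite, rotation invariant measures on grains. \hfill$\square$

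\section{Proofs}\label{appB}

\pf{Theorems 1 and 2}
By rescaling, assume $a=1$. By \eqref{hatmix}, $\EE_n=\int g_G\dd\nu_n$, where $\nu_n$ is the measure on centered balls whose diameter has a density proportional to
\[
s\,(1-s^2)^{\frac{n-d}2-1},\qquad 0<s<1 .
\]
This measure is finite and dominates a positive multiple of $\kappa$. If $g=\Ex\,g_G/\Ex|G|$, apply Lemma 3 to
\[
\nu=(1-\varepsilon)\,\frac{\mathrm{Law}(G)}{\Ex|G|}+\varepsilon\,\nu_n .
\]
This proves Theorem 2(i). Theorem 1 is the case $d=2$, $n=3$, $\varepsilon=1$.

For Theorem 2(ii), let $A_j$ satisfy \eqref{adm} with $p=p_j$, and let $Q_j=[0,j]^d$. The grain $A_j\cap Q_j$ has geometric covariogram
\[
\frac{|Q_j\cap(Q_j+x)|}{|Q_j|}\,\{p_j+(1-p_j)\rho(x)\}.
\]
This converges uniformly to $\rho$, because $\rho$ vanishes at infinity. \hfill$\square$

\pf{Theorem 3}
Put $b=\beta-\frac d2$, $c=\gamma-\frac d2$ and $\sigma=b+c-2-\frac d2$. The last two conditions in \eqref{region} read $b,c\ge1$ and $\sigma\ge0$.

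(i) Suppose first that $\alpha=\frac{d+1}2$. Differentiate \eqref{GH} and apply Euler's transformation (Olver et al., 2010, 15.5.4 and 15.8.1) to obtain
\[
-\HH_{\alpha,\beta,\gamma}'(h)=\frac{2\,\Gamma(b)\Gamma(c)}{\sqrt\pi\,\Gamma(b+c-\frac32)}\,(1-h^2)^{b+c-\frac52}\,{}_2F_1\left(b-1,c-1;b+c-\tfrac32;1-h^2\right).
\]
The series has nonnegative terms. Integrating term by term gives
\[
\HH_{\alpha,\beta,\gamma}=\sum_{j\ge0}w_j\,\EE_{d+2\sigma+2j},\qquad
w_j=\frac{\Gamma(b)\Gamma(c)\,(b-1)_j(c-1)_j}{j!\,\Gamma(b+c-1+j)},\qquad\sum_jw_j=1 .
\]
By \eqref{hatmix}, the kernel equals $\Ex\,\EE_d(h/S_0)$, where $S_0^2$ is a mixture of the laws $\mathrm{Beta}(\frac d2+1,\sigma+j)$. When $\sigma=j=0$, this law is read as a point mass at $1$.

If $\min(b,c)=1$, the kernel is $\EE_{d+2\sigma}$. Here $\sigma>0$, since the kernel differs from $\EE_d$, and Lemma 3 applies to $\nu_{d+2\sigma}$.

If $b,c>1$, the density of $S_0^2$ on $(0,1)$ is proportional to
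\[
t^{d/2}\sum_{j\ge0}\frac{(b-1)_j(c-1)_j}{j!\,\Gamma(\sigma+j)}\,(1-t)^{\sigma+j-1}.
\]
For $j\ge1$ the coefficients are $\asymp j^{d/2-1}$, so this density is $\asymp1$ on $(0,\frac12]$. Lemma 4 with $r=1$ and Lemma 3 give the claim.

Now let $\alpha<\frac{d+1}2$ and put $\vartheta=\alpha-\frac d2\in(0,\frac12)$. By \eqref{betamix}, the kernel equals $\Ex\,\EE_d(h/S)$ with $S^2=S_0^2V$, where $V\sim\mathrm{Beta}(\vartheta,\frac12-\vartheta)$ is independent of $S_0$. In all the cases above, and also when $S_0=1$, the variable $S_0^2$ has a bounded density on $(0,\frac12]$ and $\Prob(S_0^2>\frac12)>0$. The density $f_V$ of $V$ satisfies
\[
C^{-1}v^{\vartheta-1}\le f_V(v)\le Cv^{\vartheta-1}+C(1-v)^{-\frac12-\vartheta}\one_{\{v>1/2\}},\qquad 0<v<1 .
\]
Hence the density $\Ex[S_0^{-2}f_V(t/S_0^2)]$ of $S^2$ is $\asymp t^{\vartheta-1}$ on $(0,\frac14]$. Indeed, $\Ex\,S_0^{-2\vartheta}<\infty$, and the last term in the upper bound contributes $O(1)$. Lemma 4 with $r=2\vartheta-1$ and Lemma 3 complete the proof of (i).

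(ii) By (i), conditions \eqref{region} imply admissibility. Admissibility implies \eqref{tri}, because $2p(1-p)\{1-\rho(x)\}=\Ex|\one_A(x)-\one_A(0)|$. It remains to derive \eqref{region} from \eqref{tri}. Write $\rho=\HH_{\alpha,\beta,\gamma}$.

If $\alpha>\frac{d+1}2$, the spectral measure has a finite first moment, so $1-\rho(h)=o(h)$. Then \eqref{tri} gives $1=1-\rho(1)\le N\{1-\rho(1/N)\}\to0$, which is absurd. Thus $\alpha=\frac{d+1}2$, and the last condition in \eqref{valid} becomes $\sigma\ge0$. In particular $\max(b,c)>1$. Theorem 1 of Emery, Porcu and Bevilacqua (2025) gives, for some constant $\varpi$,
\[
\rho(h)=1+\varpi h+2(b-1)(c-1)h^2+O(h^3).
\]
By \eqref{tri},
\[
0\le1-2\rho(h)+\rho(2h)=4(b-1)(c-1)h^2+O(h^3),
\]
so $\min(b,c)\ge1$. \hfill$\square$

\pf{Theorem 4}
Call $\rho$ a \emph{mosaic correlation} if $\rho(x)$ is the probability that $0$ and $x$ lie in the same cell of a stationary random partition. Giving independent values with a common law to the cells produces a field with that marginal law and correlation $\rho$. Mosaic correlations are closed under products and scale mixtures. If $g$ is a scale mixture of $\EE_d$, the dead leaves model with balls has mosaic correlation $g/(2-g)$ (Lantu\'ejoul, 2002). By \eqref{betamix}, it suffices to show that $(1-h)_+^{3m}$ is a mosaic correlation for one large integer $m$.

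Let $N$ be a centered isotropic Gaussian vector with $\Ex|N_1|=2$, and let $U$ be an independent uniform variable on $[0,1]$. The level sets of $\lfloor\langle N,x\rangle+U\rfloor$ have mosaic correlation $\Lambda(h)=\Ex(1-h|N_1|)_+$. One finds
\[
-\Lambda'(h)=2\big(1-e^{-1/(4\pi h^2)}\big).
\]
So $\Lambda$ is positive and smooth on $[0,\infty)$, and $\Lambda\ge1-2h$. Also, $h\Lambda(h)$ is increasing, because $|N_1|$ has a decreasing density. Consequently $-\Lambda'/\Lambda<2/(1-2h)$ on $(0,\frac14]$, and $-\Lambda'/\Lambda\le1/h$ everywhere. The function
\[
f(h)=-3\log(1-h)+\log\Lambda(h),\qquad 0\le h<1,
\]
therefore has $f'>0$. It also satisfies $f(0)=0$, $f'(0)=1$, $f''(0)=-1$, $f'\asymp(1-h)^{-1}$ and $f^{(j)}=O((f')^j)$.

Put $g=2/(1+e^{mf})$ on $[0,1)$ and $g=0$ elsewhere. Then
\[
(1-h)_+^{3m}=\Lambda^m\,\frac g{2-g},
\]
and $g\in C^{d+2}(0,\infty)$ for $3m>d+2$. By Lemma 2, it is enough to prove that $\DD^k(-g')\ge0$ for $k=d+1$. In the variable $x=mh\in(0,m)$, the function $-g'$ is proportional to
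\[
Q_m(x)=f'(x/m)\,\Sigma\big(mf(x/m)\big),\qquad \Sigma(x)=\cosh^{-2}(x/2).
\]
The product formula for $\cosh$ shows that $\Sigma$ is completely monotone in $x^2$, so $\DD^k\Sigma>0$. We check that $\DD^kQ_m>0$ in three ranges.

\emph{Small $x$.} As $Q_m(x)$ is a smooth function of $(x,1/m)$, the functions $R_m=m(Q_m-\Sigma)$ are bounded in $C^k$ on compact subsets of $[0,\infty)$. Moreover $R_m'(0)=-1$. By \eqref{DN}, $x^{2k-1}\DD^kR_m=-c_{k,1}+O(x)$. This is positive on an interval $(0,x_0]$ that does not depend on large $m$.

\emph{Large $x$.} Put $y=mf(x/m)$, which is at least a positive multiple of $x$. For $j\le k$, the chain rule gives
\[
Q_m^{(j)}(x)=f'(x/m)^{j+1}\{\Sigma^{(j)}(y)+O(e^{-y}/m)\}.
\]
As $y\to\infty$, $(-1)^j\Sigma^{(j)}(y)\sim4e^{-y}$. Since $f'$ is bounded below, the term $j=k$ in \eqref{DN} is positive and dominates the others for $x_1\le x<m$, with $x_1$ independent of $m$.

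\emph{Intermediate $x$.} On $[x_0,x_1]$, $\DD^kQ_m$ converges uniformly to $\DD^k\Sigma>0$. \hfill$\square$

\pf{Proposition 1}
The stated conditions imply \eqref{valid} and \eqref{region}. The kernel equals $\EE_d$ only if $d=1$, $\xi=0$ and $\ell=1$. In that case it is the mosaic correlation of randomly shifted unit intervals. In all other cases Theorem 3 applies. Finally, $(1-h)_+^\ell$ is positive definite in $\R^d$ exactly when $\ell\ge\frac{d+1}2$ (Golubov, 1981). \hfill$\square$

\pf{Proposition 2}
Take the random set that Theorem 2 provides for $\EE_n$, and dilate it by an independent random factor. The conditional mean is always $p$, so the conditional correlation functions are averaged. In the last case of the statement, $-\rho'(\sqrt u)$ is convex, so $\rho$ is a scale mixture of $\EE_3$ (Gneiting, 1999). \hfill$\square$

\pf{Proposition 3}
We use the unmarked form of Lemma 1 with its known constant. If $0\le\phi\le1$ is even and $\lambda\int(1-\phi)<1/e$, there is a stationary point process with intensity $\lambda$ and pair correlation $\phi$ (Kuna, Lebowitz and Speer, 2007).

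Take $\lambda=p/v_d$ and $\phi=1-\one_{B_1}$. The function $\psi=\lambda\one_{B_1}$ has integral $r=2^dp<1/e$. The balls of unit diameter centered at the points of the process are disjoint. Their union $A$ has mean $p$ and covariance $p(\EE_d-\EE_d*\psi)$. The symmetric probability measure
\[
\varsigma=(1-r)^{1/2}\sum_{j\ge0}\frac{(1/2)_j}{j!}\,\psi^{*j}
\]
has Fourier transform $(1-r)^{1/2}(1-\widehat\psi)^{-1/2}$. Hence $Y=\varsigma*\one_A$ takes values in $[0,1]$, and has mean $p$ and covariance $p(1-r)\EE_d$.

Let $(U_x)_{x\in\R^d}$ be independent uniform variables, independent of $Y$, and let $0\le t\le1$. The indicator of $\{U_x<p+t(Y(x)-p)\}$ has mean $p$. Its correlation at nonzero lags is $t^2\frac{1-r}{1-p}\EE_d$. The assumption on $\tau$ allows us to choose $t$ with $t^2\frac{1-r}{1-p}=1-\tau$. \hfill$\square$

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

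R. V. Ambartzumian and H. S. Sukiasian. Inclusion--exclusion and point processes. \emph{Acta Applicandae Mathematicae}, 22:15--31, 1991.

R. L. Dobrushin. Estimates of semi-invariants for the Ising model at low temperatures. \emph{American Mathematical Society Translations, Series 2}, 177:59--81, 1996.

O. Dubrule. Indicator variogram models: do we have much choice? \emph{Mathematical Geosciences}, 49:441--465, 2017.

X. Emery. On the existence of mosaic and indicator random fields with spherical, circular, and triangular variograms. \emph{Mathematical Geosciences}, 42:969--984, 2010.

X. Emery and A. Alegr\'ia. The Gauss hypergeometric covariance kernel for modeling second-order stationary random fields in Euclidean spaces: its compact support, properties and spectral representation. \emph{Stochastic Environmental Research and Risk Assessment}, 36:2819--2834, 2022.

X. Emery, C. Lantu\'ejoul, N. Mery and M. Maleki. Towards a complete characterization of indicator variograms and madograms. arXiv:2601.19800, 2026.

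X. Emery, E. Porcu and M. Bevilacqua. Unified native spaces in kernel methods. arXiv:2501.01825, 2025.

B. Galerne and R. Lachi\`eze-Rey. Random measurable sets and covariogram realizability problems. \emph{Advances in Applied Probability}, 47:611--639, 2015.

T. Gneiting. Radial positive definite functions generated by Euclid's hat. \emph{Journal of Multivariate Analysis}, 69:88--119, 1999.

B. I. Golubov. On Abel--Poisson type and Riesz means. \emph{Analysis Mathematica}, 7:161--184, 1981.

T. Kuna, J. L. Lebowitz and E. R. Speer. Realizability of point processes. \emph{Journal of Statistical Physics}, 129:417--439, 2007.

C. Lantu\'ejoul. \emph{Geostatistical Simulation: Models and Algorithms}. Springer, 2002.

G. Matheron. The internal consistency of models in geostatistics. In M. Armstrong, editor, \emph{Geostatistics}, pages 21--38. Kluwer, 1989.

B. McMillan. History of a problem. \emph{Journal of the Society for Industrial and Applied Mathematics}, 3:119--128, 1955.

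F. W. J. Olver, D. W. Lozier, R. F. Boisvert and C. W. Clark, editors. \emph{NIST Handbook of Mathematical Functions}. Cambridge University Press, 2010.

J. A. Quintanilla. Necessary and sufficient conditions for the two-point phase probability function of two-phase random media. \emph{Proceedings of the Royal Society A}, 464:1761--1779, 2008.

S. Torquato and G. Stell. Microstructure of two-phase random media. V. The $n$-point matrix probability functions for impenetrable spheres. \emph{Journal of Chemical Physics}, 82:980--987, 1985.

\endgroup
\end{document}
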